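\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Kin}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proj}{\operatorname{Proj}}

\title{Geodesics and Convexity in Wasserstein Reinforcement Learning:\\ \large A Rigorous Second-Order Calculus on Policy Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Wasserstein metric on policies weighted by the stationary distribution, for which Dus formally derived geodesic equations and a Hessian of the average cost. We assume a bounded transition density that is regular in the action, and a lower bound on stationary densities. First, we prove that any two policies are joined by a minimizing geodesic and that every such geodesic solves the geodesic equations, with no smoothness of the policies. We then compute the second derivative of the cost along every geodesic. The formal Hessian is correct when the action space is $\R^d$. Otherwise it misses a boundary term, which can reverse its sign. Next, we give a necessary and sufficient condition for geodesic $\lambda$-convexity on polyhedral action spaces, and we classify all geodesically convex problems on $\R^d$. There, for coercive costs, even semiconvexity forces the transitions to be independent of the action. Finally, on compact action spaces we obtain strongly convex problems with controlled transitions, whose gradient flow is an exponential contraction.
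\end{abstract}

\section{Introduction}

A second-order analysis of policy optimization has to answer two questions: does the policy space have shortest paths, and is the cost convex along them? Dus \cite{dus} considers the metric
\begin{equation}\label{eq:metric}
\|v\|_\pi^2=\int_\St\int_\Ac |v(s,a)|^2\dd\pi(s)(a)\dd\mu_\pi(s),
\end{equation}
where $\mu_\pi$ is the stationary distribution of the policy $\pi$. Moving the actions of one state changes the price of moving those of all the others, so the geodesic problem is non-local and non-convex. We treat both questions for this metric.

\paragraph{Wasserstein Gradient Flows of Policies.}
Policy optimization was cast as a Wasserstein gradient flow in \cite{zhang,pfau}. With entropy regularization, convergence results have been obtained by \v{S}i\v{s}ka and Zhang \cite{siska} and by Zhu, Gao and Li \cite{zhu1,zhu2}. In this line of work the occupancy-weighted metric serves to identify the gradient at the current policy, and convergence comes from log-Sobolev inequalities rather than from geodesics.

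\paragraph{Transport Metrics with Fixed or Variable Weights.}
If $\mu_\pi$ is replaced by a fixed measure, \eqref{eq:metric} defines the fibered Wasserstein space studied by Peszek and Poyato \cite{peszek}, where the classical theory \cite{otto,ags} applies state by state. For a single scalar weight depending on the transported measure, existence of geodesics and optimality conditions are studied in \cite{bbs,as}. Weights given by the covariance matrix are considered in \cite{burger}. In \eqref{eq:metric} there is one weight per state, and the weights are defined implicitly by a stationarity equation.

\paragraph{The Formal Second-Order Calculus.}
To our knowledge, \cite{dus} contains the only second-order analysis of \eqref{eq:metric}. Assuming that a geodesic exists and that all objects are smooth, its Theorem 4.1 derives a Hamilton--Jacobi system and its Theorem 4.2 a three-term Hessian. Its Section 4.3.1 asks when the cost is geodesically convex and finds one regime: decoupled dynamics, where actions have no effect on transitions.

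\paragraph{Positioning and Contributions.}
The Hamilton--Jacobi system and the three interior terms of the Hessian are due to \cite{dus}. We add the following.
\begin{enumerate}
\item \textbf{Existence and Regularity of Geodesics:} Any two policies, deterministic or not, are joined by a minimizing geodesic, and all minimizing geodesics solve the geodesic equations (Theorem \ref{th:geo}).
\item \textbf{The Hessian and Its Boundary Term:} We prove a second-derivative formula along every geodesic, for every closed convex action space (Theorem \ref{th:hess}). On the compact action spaces allowed in \cite{dus}, a fourth term appears. The three-term Hessian can be uniformly positive while the cost fails to be geodesically convex (Section \ref{sec:ex1}).
\item \textbf{Characterization of Convexity:} Theorem \ref{th:crit} is an exact criterion for $\lambda$-convexity on polyhedra, including boxes and $\R^d$. Theorem \ref{th:rigid} lists all convex problems on $\R^d$. For coercive costs, the regime found in \cite{dus} is the only one.
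\item \textbf{Convexity with Controlled Dynamics:} On compact action spaces, we give an explicit convexity modulus that is positive for weakly controlled dynamics (Theorem \ref{th:modulus}). The unregularized gradient flow then contracts the geodesic distance (Theorem \ref{th:flow}).
\end{enumerate}
We use several known techniques. Linearizing by mixing measures on paths comes from congested transport and variational mean field games \cite{cjs,bcs}. The potential is built as in \cite{bb}. For smooth domains, $C^{1,1}$ regularity of constrained minimizers is proved in \cite{ccc}; we need it for arbitrary convex sets and give a direct proof. Our hypotheses exclude deterministic dynamics and linear systems with unbounded drift.

Section \ref{sec:dyn} states the hypotheses and solves the Poisson equation uniformly in the policy. Section \ref{sec:geo} constructs the geodesics. Section \ref{sec:hess} deals with the Hessian and convexity, and Section \ref{sec:ex} contains two examples.

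\section{Controlled Dynamics and Policy Space}\label{sec:dyn}

\subsection{States, Actions and Policies}

Let $\St$ be a Polish space with a Borel probability measure $m$, and write $L^q=L^q(m)$. Let $\Ac\subset\R^d$ be closed and convex with non-empty interior. Its normal cone at $a$ is
\[
N(a)=\{n\in\R^d:\langle n,b-a\rangle\le0\text{ for all }b\in\Ac\}.
\]
We call $\Ac$ \emph{polyhedral} if it is a finite intersection of closed half-spaces; this includes $\R^d$. The symbol $\nabla$ always acts on the action variable.

A policy is a Borel map $\pi:\St\to\mathcal P_2(\Ac)$, and policies that agree $m$-a.e.\ are identified. The environment kernel $\mathcal T$ induces the kernel $P^\pi(s,\cdot)=\int\mathcal T(s,a,\cdot)\dd\pi(s)(a)$. The following hypotheses hold throughout.
\begin{itemize}
\item[(H1)] $\mathcal T(s,a,\mathrm ds')=p(s,a,s')\,m(\mathrm ds')$, where $p$ is Borel and $C^2$ in $a$, with $0\le p\le\beta$, $|\nabla p|\le L_1$ and $\|\nabla^2p\|\le L_2$.
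\item[(H2)] There is a Borel function $\alpha:\St\to(0,1]$, with $1/\alpha\in L^q$ for all $q<\infty$, such that every invariant probability measure of every policy has $m$-density at least $\alpha$.
\item[(H3)] The cost $c$ is Borel and $C^2$ in $a$, and $\nabla^2c$ is bounded. For some $\bar a\in\Ac$, $c(\cdot,\bar a)\in L^1$ and $\nabla c(\cdot,\bar a)\in L^2$.
\end{itemize}

\begin{definition}[Policy Space]
$\Pi$ is the set of policies such that $\iint\alpha(s)^{-q}|a|^2\dd\pi(s)\dd m<\infty$ for all $q\ge0$.
\end{definition}
If $\Ac$ is compact, $\Pi$ contains all policies. If $\alpha$ is constant, $\Pi=L^2(m;\mathcal P_2(\Ac))$.

\begin{remark}[Scope of the Hypotheses]
(a) Let $\St$ and $\Ac$ be compact and $p$ continuous. Then (H2), with constant $\alpha$, follows from the positivity of stationary densities assumed in \cite[Theorem 4.1]{dus}, required here of all policies. Indeed, the stationary state-action laws $\gamma$ form a compact set, and $(\gamma,s')\mapsto\int p(s,a,s')\dd\gamma$ is continuous and positive.

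(b) Let $\St=\R^k$ and $s'=F(s,a)+\xi$, with $\xi$ standard Gaussian, $|F|\le r$, and $F$ of class $C^2$ in $a$ with bounded derivatives. Then (H1) and (H2) hold with $m\propto e^{-|s|^2/2+(r+1)|s|}\dd s$ and $\alpha\propto e^{-(2r+1)|s|}$.

(c) For a discount factor $\gamma<1$, the kernel $\gamma\mathcal T+(1-\gamma)m$ satisfies (H2) with $\alpha=1-\gamma$. Its stationary distributions are the discounted occupancy measures with initial law $m$.
\end{remark}

\subsection{Ergodicity and the Poisson Equation}

For $u\in L^1$, set $Tu(s,a)=\int p(s,a,s')u(s')\dd m(s')$. By (H1),
\begin{equation}\label{eq:T}
|Tu|\le\beta\|u\|_1,\qquad|\nabla Tu|\le L_1\|u\|_1,\qquad\|\nabla^2Tu\|\le L_2\|u\|_1 .
\end{equation}
Operator norms are taken on $L^1$. For a density $\nu$, we write $\nu P^\pi$ for the density of $(\nu m)P^\pi$. Unless stated otherwise, constants $C$ depend only on the data in (H1)--(H3).

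\begin{lemma}[Uniform Solvability]\label{lem:poisson}
Each policy has a unique invariant probability measure $\mu_\pi=\rho_\pi m$. We always use the version
\begin{equation}\label{eq:rho}
\rho_\pi(s')=\iint p(s,a,s')\dd\pi(s)(a)\dd\mu_\pi(s).
\end{equation}
For $f\in L^1$, there is a unique $Z_\pi f\in L^1$ with $(I-P^\pi)Z_\pi f=f-\mu_\pi(f)$ and $\mu_\pi(Z_\pi f)=0$. Moreover $\tau:=\sup_\pi\|Z_\pi\|<\infty$, and
\begin{equation}\label{eq:lip}
\sup_s|\rho_\pi-\rho_{\pi'}|+\|Z_\pi-Z_{\pi'}\|\le C\int\min\bigl\{W_1(\pi(s),\pi'(s)),\|\pi(s)-\pi'(s)\|_{TV}\bigr\}\dd m .
\end{equation}
If $t\mapsto P^{\pi_t}$ is $C^1$ in operator norm, then $t\mapsto Z_{\pi_t}$ and $t\mapsto\rho_{\pi_t}\in L^\infty$ are $C^1$.
\end{lemma}

\begin{proof}
The probability densities bounded by $\beta$ form a weakly compact convex subset of $L^2$, preserved by $\nu\mapsto\nu P^\pi$. The Schauder--Tychonoff theorem gives an invariant density. Put $M_\pi u=u-P^\pi u+m(u)$, with adjoint $M_\pi^*\nu=\nu-\nu P^\pi+m(\nu)$. We claim that there is $\delta>0$ such that
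\begin{equation}\label{eq:below}
\|M_\pi^*\nu\|_\infty\ge\delta\|\nu\|_\infty\qquad\text{for all policies $\pi$ and all }\nu\in L^\infty .
\end{equation}

\textbf{Step 1: Almost invariant sets.}
If not, take $\|\nu_k\|_\infty=1$ with $\|M_{\pi_k}^*\nu_k\|_\infty\to0$, and write $P_k=P^{\pi_k}$. Integration gives $m(\nu_k)\to0$, so $\|\nu_k-\nu_kP_k\|_\infty\to0$. Since $\|\nu_kP_k\|_\infty\le\beta\|\nu_k\|_1$, we get $\liminf m(\nu_k^\pm)\ge1/(2\beta)$. Also $\nu_k^+P_k\ge\nu_k^+-o(1)$, and $P_k$ preserves mass, so $r_k:=\|\nu_k^+P_k-\nu_k^+\|_1\to0$.

The intervals $(\eps^2,\eps]$ with $\eps=2^{-2^j}$ are disjoint. By the pigeonhole principle, we can choose $\eps_k\to0$ with $r_k/\eps_k\to0$ and $m(\eps_k^2<\nu_k\le\eps_k)\to0$. For $B_k=\{\nu_k>\eps_k\}$,
\[
\eps_k\int_{B_k}P_k(s,B_k^c)\dd m\le\int_{B_k^c}\nu_k^+P_k\dd m\le r_k+\eps_k^2+\eps_k\,m(\eps_k^2<\nu_k\le\eps_k)=o(\eps_k).
\]

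\textbf{Step 2: A hybrid policy.}
Fix a policy with kernel $P_0$. Consider the policy that follows $\pi_k$ on $B_k$ and the fixed policy elsewhere. It has an invariant density between $\alpha$ and $\beta$, and the stationary fluxes into and out of $B_k$ are equal. Hence $\int_{B_k^c}\alpha\,P_0\one_{B_k}\dd m\to0$.

Along a subsequence, $\one_{B_k}\to g$ weakly-$*$, with $0<m(g)<1$, and $P_0\one_{B_k}\to P_0g$ pointwise. Thus $(1-g)P_0g=0$ a.e. This means that $P_0$ sends the set $\{g<1\}$, which has positive measure, into its subset $\{g=0\}$. The fixed point theorem, applied to densities carried by $\{g<1\}$, gives an invariant density vanishing on $\{g>0\}$. This contradicts (H2) and proves \eqref{eq:below}.

\textbf{Step 3: Inversion.}
Uniqueness of $\mu_\pi$ follows from \eqref{eq:below}. The operator $I-M_\pi$ has a bounded kernel. It is therefore compact on $L^2$, and both it and its adjoint map $L^1$ into $L^\infty$. By the Fredholm alternative, $M_\pi$ is invertible on $L^2$, hence on $L^1$, and $\|M_\pi^{-1}\|\le1/\delta$ by duality. Integrating $M_\pi u=f$ against $\mu_\pi$ yields
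\[
\mu_\pi(f)=m(M_\pi^{-1}f),\qquad Z_\pi f=M_\pi^{-1}f-\mu_\pi(M_\pi^{-1}f).
\]
The Poisson solution is unique because $(I-P^\pi)u=0$ implies $M_\pi(u-m(u))=0$. These formulas show that $\rho_\pi\in L^\infty$ and $Z_\pi$ are smooth and uniformly Lipschitz functions of $P^\pi$. By \eqref{eq:T}, $\|P^\pi-P^{\pi'}\|$ is bounded by the right side of \eqref{eq:lip}. Finally, \eqref{eq:rho} turns the essential supremum into a supremum.
\end{proof}

Set $R_\pi=TZ_\pi$. Integrating the Poisson equation of $\pi$ against $\mu_{\pi'}$ gives the classical perturbation identity \cite{schweitzer}:
\begin{equation}\label{eq:sens}
\mu_{\pi'}(f)-\mu_\pi(f)=\int_\St\int_\Ac R_\pi f(s,a)\dd\bigl(\pi'(s)-\pi(s)\bigr)(a)\dd\mu_{\pi'}(s),\qquad f\in L^1 .
\end{equation}
For $\pi\in\Pi$, the function $C_\pi(s)=\int c(s,a)\dd\pi(s)(a)$ is in $L^1$. The average cost and the value functions are
\[
J(\pi)=\mu_\pi(C_\pi),\qquad V^\pi=Z_\pi C_\pi,\qquad Q^\pi=c+TV^\pi .
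\]

\section{Wasserstein Geometry and Geodesics}\label{sec:geo}

\subsection{The Distance and Path Plans}

A curve of policies $(\pi_t)_{t\in[0,1]}$ is \emph{admissible} if $t\mapsto\pi_t(s)$ lies in $AC^2([0,1];\mathcal P_2(\Ac))$ for a.e.\ $s$. Its metric derivative is $|\pi_t'|(s)$. We write $\rho_t,\mu_t,P_t,Z_t$ for the objects attached to $\pi_t$. By \eqref{eq:lip}, $\rho_t(s)$ is continuous in $t$. Hence, for a.e.\ $s$, we have $\alpha(s)\le\rho_t(s)\le\beta$ for all $t$.

\begin{definition}[Distance and Geodesics]
For $\pi_0,\pi_1\in\Pi$, let $\dist(\pi_0,\pi_1)^2$ be the infimum of the action $\int_0^1\mu_t(|\pi_t'|^2)\dd t$ over admissible curves joining them. A \emph{geodesic} is a minimizer.
\end{definition}

Put $w(s)=W_2(\pi_0(s),\pi_1(s))$. Then $\int\alpha w^2\dd m\le\dist^2\le\beta\int w^2\dd m$, the upper bound coming from displacement interpolation in each state. Concatenation gives the triangle inequality, so $\dist$ is a distance.

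Let $\Omega=C([0,1];\Ac)$. A \emph{path plan} is a probability measure $\eta=m\otimes\eta_s$ on $\St\times\Omega$ such that $|\omega_0|^2+\int_0^1|\dot\omega_t|^2\dd t$ is $\eta_s$-integrable for a.e.\ $s$. Let $\pi_t(s)$ be the law of $\omega_t$ under $\eta_s$, and set
\[
\En_t(s)=\int|\dot\omega_t|^2\dd\eta_s,\qquad E(s)=\int_0^1\En_t(s)\dd t,\qquad\Kin(\eta)=\int_0^1\mu_t(\En_t)\dd t .
\]
The curve $(\pi_t)$ is admissible, and $|\pi_t'|^2\le\En_t$. We use three known facts.
\begin{itemize}
\item[(F1)] Every $AC^2$ curve in $\mathcal P_2(\Ac)$ is the family of marginals of a law on $\Omega$ under which the mean of $|\dot\omega_t|^2$ equals the squared metric derivative for a.e.\ $t$ \cite{lisini}.
\item[(F2)] A Borel subset of a product of Polish spaces has a universally measurable selection over its projection \cite[Theorem 18.1]{kechris}.
\item[(F3)] Let $X$ be Polish, and let $\gamma^k\to\gamma$ narrowly on $\St\times X$, with first marginals $m$. Then $\liminf\int F\dd\gamma^k\ge\int F\dd\gamma$ for every Borel $F\ge0$ that is lower semicontinuous in its second variable \cite[Chapter 2]{young}.
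\end{itemize}
Fact (F3) extends to first marginals bounded by $\beta m$, by placing the missing mass at an isolated point added to $X$. By (F1) and (F2), every admissible curve comes from a plan with $\En_t=|\pi_t'|^2$. Thus the geodesics are exactly the curves induced by \emph{optimal plans}, that is, by minimizers of $\Kin$ with given $\pi_0,\pi_1$.

\subsection{Existence and Equations of Geodesics}

\begin{theorem}[Geodesics in Policy Space]\label{th:geo}
Any $\pi_0,\pi_1\in\Pi$ are joined by a geodesic. Let $\eta$ be any optimal plan, $D=\dist(\pi_0,\pi_1)$ and $U_t=\frac12R_{\pi_t}\En_t$.
\begin{enumerate}
\item[(i)] Almost every path has a Lipschitz derivative, and $\sup_t|\dot\omega_t|\in L^2(\eta)$. For all $t$, $\pi_t\in\Pi$ and $\mu_t(\En_t)=D^2$. The maps $t\mapsto P_t$ and $t\mapsto\rho_t(s)$ are $C^1$.
\item[(ii)] For $\eta$-a.e.\ $(s,\omega)$ and a.e.\ $t$, with $f_t=\nabla U_t(s,\omega_t)$,
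\begin{equation}\label{eq:newton}
\frac{\mathrm d}{\mathrm dt}\bigl(\rho_t(s)\dot\omega_t\bigr)=\rho_t(s)(f_t+n_t),\qquad n_t\in N(\omega_t),\qquad|f_t+n_t|^2+|n_t|^2\le|f_t|^2 .
\end{equation}
If $\Ac$ is polyhedral, then $n_t=\Proj_{N(\omega_t)}(-f_t)$.
\item[(iii)] For a.e.\ $s$, there is a locally Lipschitz function $\phi$ on $(0,1)\times\Ac$ such that
\begin{equation}\label{eq:hj}
\partial_t\phi_t+\frac12|\nabla\phi_t|^2+\frac{\dot\rho_t(s)}{\rho_t(s)}\phi_t=U_t(s,\cdot)
\end{equation}
at every interior point of differentiability. For $\eta_s$-a.e.\ $\omega$, whenever $0<t<1$ and $\omega_t\in\operatorname{int}\Ac$, the function $\phi_t$ is differentiable at $\omega_t$ and $\dot\omega_t=\nabla\phi_t(\omega_t)$.
\end{enumerate}
\end{theorem}

When $\Ac=\R^d$, part (iii) gives $\partial_t\pi_t+\nabla\cdot(\pi_t\nabla\phi_t)=0$. The system of \cite[Theorem 4.1]{dus} is therefore solvable for arbitrary endpoints.

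\begin{proof}
For any plan, \eqref{eq:lip}, the Cauchy--Schwarz inequality and $1/\alpha\in L^1$ give
\begin{equation}\label{eq:time}
\sup_s|\rho_t-\rho_r|\le C\int_r^t m(\En_x^{1/2})\dd x\le C\int_r^t\mu_x(\En_x)^{1/2}\dd x .
\end{equation}

\textbf{Step 1: Existence.}
Let $(\eta^k)$ be a minimizing sequence. The law of $(s,\omega_0)$ is fixed and $\int\alpha E^k\dd m$ is bounded, so the sequence is tight. Extract $\eta^k\to\eta$. By (F3), $\eta$ is a plan, and it has the required endpoints.

Fix $t$. The measures $\gamma^k=\rho_t^km\otimes\pi_t^k\le\beta\,m\otimes\pi_t^k$ are tight. Let $\gamma$ be the limit of a subsequence. Applying (F3) to $p$ and to $\beta-p$ gives
\[
\rho_t^k(s')=\int p(s,a,s')\dd\gamma^k\longrightarrow\tilde\rho(s'):=\int p(s,a,s')\dd\gamma\qquad\text{for every }s'.
\]
The convergence also holds in $L^1$, so $\gamma=\tilde\rho\,m\otimes\pi_t$ by (F3). Hence $\tilde\rho$ is invariant for $\pi_t$, and $\tilde\rho=\rho_t$. The whole sequence $\rho_t^k(s)$ thus converges to $\rho_t(s)$, uniformly in $t$ by \eqref{eq:time}.

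By Egorov's theorem, $\rho^k/\rho\to1$ uniformly on $[0,1]\times\St'$ for sets $\St'$ of measure arbitrarily close to one. Apply (F3) to $\one_{\St'}(s)\int_0^1\rho_t(s)|\dot\omega_t|^2\dd t$ and let $\St'$ increase. This gives $\Kin(\eta)\le\liminf\Kin(\eta^k)$.

\textbf{Step 2: Constant speed.}
From now on, $\eta$ is any optimal plan. Let $k(t)=\mu_t(\En_t)^{1/2}$. Reparametrize all paths by the time proportional to $\int_0^t(k+\eps)$. The new plan has action at most $(\int_0^1k+\eps)^2$. Hence $\int k^2\le(\int k)^2$, and $k=D$ a.e. By \eqref{eq:time}, $\rho_t(s)$ is $CD$-Lipschitz in $t$.

\textbf{Step 3: Energy in rarely visited states.}
So far, only $\int\alpha E\dd m\le D^2$ is known. We prove that
\begin{equation}\label{eq:Ebar}
\bar E:=\int E\dd m\le C\Bigl(\int\frac{w^2}{\alpha}\dd m+D^4\Bigr)<\infty .
\end{equation}
Let $B=\{\alpha<\delta\}$ and $x=\int_B\alpha E\dd m$. On $B$, replace $\eta_s$ by a displacement interpolation. This moves $\pi_t(s)$ by at most $E^{1/2}+w\le2E^{1/2}$ in $W_1$. By \eqref{eq:lip}, it changes $\rho_t$ by at most $C(x\int_B\alpha^{-1}\dd m)^{1/2}$. Since $\int_{B^c}E\dd m\le D^2/\delta$, optimality gives
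\[
x\le\beta\int_Bw^2\dd m+\frac{CD^2}{\delta}\Bigl(x\int_B\frac{\mathrm dm}\alpha\Bigr)^{1/2},
\quad\text{hence}\quad
x\le2\beta\int_Bw^2\dd m+\frac{CD^4}{\delta^2}\int_B\frac{\mathrm dm}\alpha .
\]
The integral of $E$ over $\{\delta/2\le\alpha<\delta\}$ is at most $2x/\delta$. Summing over $\delta=2,1,\frac12,\dots$ and using $\alpha^{-4}\in L^1$ proves \eqref{eq:Ebar}. In particular, $U_t$ is defined for a.e.\ $t$, and
\begin{equation}\label{eq:U}
|U_t|+|\nabla U_t|+\|\nabla^2U_t\|\le C\|\En_t\|_1,\qquad\int_0^1\|\En_t\|_1\dd t=\bar E .
\end{equation}

\textbf{Step 4: Linearization.}
Define
\[
\mathcal L_s(\omega)=\int_0^1\rho_t(s)\Bigl(\frac12|\dot\omega_t|^2+U_t(s,\omega_t)\Bigr)\dd t .
\]
Let $\eta'$ be a plan with the same endpoints and with $E'\in L^1$. Let $\rho_t^\eps$ be the densities attached to $\eta^\eps=(1-\eps)\eta+\eps\eta'$. Identity \eqref{eq:sens} with $f=\En_t/2$ gives
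\[
0\le\frac{\Kin(\eta^\eps)-\Kin(\eta)}{2\eps}=\int\!\!\int_0^1\rho_t^\eps(s)\Bigl(\frac12|\dot\omega_t|^2+U_t(s,\omega_t)\Bigr)\dd t\dd(\eta'-\eta).
\]
By \eqref{eq:lip}, $\rho^\eps\to\rho$ uniformly, so $\int\mathcal L_s\dd\eta\le\int\mathcal L_s\dd\eta'$. It follows that, for a.e.\ $s$, the law $\eta_s$ minimizes the mean of $\mathcal L_s$ among laws with end marginals $\pi_0(s),\pi_1(s)$. Otherwise (F2) would provide better laws, of bounded energy, on a set of states of positive measure.

By the direct method, $\mathcal L_s$ attains its minimum $\ell_s(x,y)$ over paths from $x$ to $y$. By \eqref{eq:U},
\begin{equation}\label{eq:ell}
\tfrac12\alpha(s)|x-y|^2-C\bar E\le\ell_s(x,y)\le\tfrac12\beta|x-y|^2+C\bar E .
\end{equation}
Selecting minimizers by (F2), we see that $\eta_s$ is carried by minimizing paths and that the law of $(\omega_0,\omega_1)$ is an optimal coupling for $\ell_s$. Comparison with a $W_2$-optimal coupling gives
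\begin{equation}\label{eq:ends}
\alpha(s)\int|\omega_1-\omega_0|^2\dd\eta_s\le\beta w(s)^2+C\bar E .
\end{equation}

\textbf{Step 5: Regularity of a minimizing path.}
Fix $s$ and a minimizing path $\omega$. Since $\Ac$ is convex,
\begin{equation}\label{eq:vi}
\int_0^1\rho_t\bigl(\langle\dot\omega,\dot z-\dot\omega\rangle+\langle f,z-\omega\rangle\bigr)\dd t\ge0
\end{equation}
for every $H^1$ path $z$ in $\Ac$ with the same endpoints. Use the time $\theta(t)=\int_0^t\rho_r^{-1}\dd r$, and denote $\theta$-derivatives by primes. Then \eqref{eq:vi} holds with $\rho$ replaced by $1$ and $f$ by $g=\rho^2f\in L^1$.

Let $z$ be the chord of $\omega$ on $I=[\theta-h,\theta+h]$, and $z=\omega$ elsewhere. For $y=\omega-z$ we obtain
\[
\frac2h\|y\|_\infty^2\le\int_I|y'|^2\le\|y\|_\infty\int_I|g|,
\quad\text{so}\quad
\frac{|\omega(\theta+h)+\omega(\theta-h)-2\omega(\theta)|}{h^2}\le\frac1h\int_I|g| .
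\]
As $h\to0$, the right side tends to $2|g|$ in $L^1_{\rm loc}$. The distribution $\omega''$ is therefore a function bounded by $2|g|$. Thus $\rho\dot\omega=\omega'$ is absolutely continuous on $[0,1]$, and so is $\dot\omega$.

Define $n$ by the equation in \eqref{eq:newton}. In \eqref{eq:vi}, take $z=\omega+\chi(b-\omega)$, with a cutoff $0\le\chi\le1$ and $b$ in a countable dense subset of $\Ac$. This gives $\int\chi\rho\langle n,b-\omega\rangle\dd t\le0$, so $n_t\in N(\omega_t)$ a.e. The function $r\mapsto\langle n_t,\omega_r\rangle$ is then maximal at $r=t$. Hence $\langle n_t,\dot\omega_t\rangle=0$ and $\langle n_t,\ddot\omega_t\rangle\le0$ for a.e.\ $t$. Since
\[
f+n=\ddot\omega+(\dot\rho/\rho)\dot\omega,
\]
we get $\langle n,f+n\rangle\le0$, which is the inequality in \eqref{eq:newton}.

Suppose $\Ac=\bigcap_j\{a:\langle b_j,a\rangle\le\kappa_j\}$ with finitely many constraints. The first two derivatives of $\langle b_j,\omega_t\rangle$ vanish a.e.\ on the set where it equals $\kappa_j$. Thus $f_t+n_t\perp N(\omega_t)$, which gives $n_t=\Proj_{N(\omega_t)}(-f_t)$. This proves (ii).

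\textbf{Step 6: Bounds on the velocities.}
By \eqref{eq:newton} and \eqref{eq:U}, the momentum $\rho\dot\omega$ varies by at most $C\bar E$. Its average in the time $\theta$ is $(\omega_1-\omega_0)/\theta(1)$, and $\theta(1)\ge1/\beta$. With \eqref{eq:ends}, this gives
\begin{equation}\label{eq:sup}
\int\sup_t|\dot\omega_t|^2\dd\eta_s\le C\alpha(s)^{-3}\bigl(w(s)^2+\bar E+\bar E^2\bigr).
\end{equation}
Hence $\sup_t|\dot\omega_t|\in L^2(\eta)$, $\pi_t\in\Pi$, and $t\mapsto\En_t$ is continuous in $L^1$. It follows that $U$ and $\nabla U$ are bounded and continuous in $(t,a)$, that $\dot\omega$ is Lipschitz, and that $\mu_t(\En_t)=D^2$ for all $t$.

The derivative of $P_t$ is $\dot P_tu(s)=\int\langle\nabla Tu(s,\omega_t),\dot\omega_t\rangle\dd\eta_s$. It is continuous in operator norm, since
\[
\|\dot P_t-\dot P_r\|\le\int\bigl(L_2|\omega_t-\omega_r||\dot\omega_t|+L_1|\dot\omega_t-\dot\omega_r|\bigr)\dd\eta .
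\]
Lemma \ref{lem:poisson} and \eqref{eq:rho} show that $\rho_t(s)$ is $C^1$ in $t$. This proves (i).

\textbf{Step 7: The potential.}
Fix $s$. Let $\ell^{r,t}$ be the analogue of $\ell_s$ on $[r,t]$. It differs from $|x-y|^2/(2(\theta(t)-\theta(r)))$ by a bounded amount. It is also locally Lipschitz in $(r,t,x,y)$ for $r<t$. Indeed, minimizers have locally bounded velocities by Steps 5 and 6, and we obtain competitors for nearby data by rescaling time, adding an affine function and projecting onto $\Ac$.

By \eqref{eq:ell}, Kantorovich duality \cite[Theorem 5.10(iii)]{villani} applies. It gives $\psi_0,\psi_1$ with $\psi_1(y)-\psi_0(x)\le\ell^{0,1}(x,y)$ everywhere, and with equality and finite values at $(\omega_0,\omega_1)$ for $\eta_s$-a.e.\ $\omega$. For $0<t<1$, set
\[
\psi_t(a)=\inf_x\bigl\{\psi_0(x)+\ell^{0,t}(x,a)\bigr\}.
\]
Fix $y$ with $\psi_1(y)$ finite. Since $\psi_0\ge\psi_1(y)-\ell^{0,1}(\cdot,y)$ and $\theta(t)<\theta(1)$, the infimum can be restricted to a bounded set, locally uniformly in $(t,a)$. So $\psi$ is locally Lipschitz. Letting $r\uparrow t$ in the dynamic programming identity $\psi_t(a)=\inf_x\{\psi_r(x)+\ell^{r,t}(x,a)\}$ gives
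\[
\partial_t\psi+\frac{|\nabla\psi|^2}{2\rho}=\rho U
\]
at interior points of differentiability. Thus $\phi=\psi/\rho$ solves \eqref{eq:hj}.

For $\eta_s$-a.e.\ $\omega$ and all $0<t<1$,
\[
\psi_1(\omega_1)-\ell^{t,1}(a,\omega_1)\le\psi_t(a)\le\psi_0(\omega_0)+\ell^{0,t}(\omega_0,a),
\]
with equalities at $a=\omega_t$. If $\omega_t$ is interior, bound both costs using the path $\omega+\chi\,(a-\omega_t)$, where $\chi$ is supported near $t$ and $\chi(t)=1$. Since $n=0$ near $t$, integration by parts in \eqref{eq:newton} gives
\[
\psi_t(a)=\psi_t(\omega_t)+\rho_t\langle\dot\omega_t,a-\omega_t\rangle+O(|a-\omega_t|^2).
\]
This proves (iii).
\end{proof}

\section{The Hessian and Geodesic Convexity}\label{sec:hess}

\subsection{Second Derivative of the Cost}

A geodesic may split an atom of its initial policy, so we allow several velocities at one action. A \emph{velocity plan} at $\pi\in\Pi$ is a law $\sigma=m\otimes\sigma_s$ of $(s,a,v)\in\St\times\Ac\times\R^d$, with $(s,a)$-marginal $m\otimes\pi$ and with $v\in L^2(\sigma)$. It is \emph{tangential} if $v\perp N(a)$ almost surely. Write $\mathbb E_\sigma[F]=\int F\rho_\pi(s)\dd\sigma$ and $\|\sigma\|^2=\mathbb E_\sigma|v|^2$, and set
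\[
\En_\sigma(s)=\int|v|^2\dd\sigma_s,\qquad G_\sigma(s)=\int\langle\nabla Q^\pi,v\rangle\dd\sigma_s,\qquad U_\sigma=\tfrac12R_\pi\En_\sigma .
\]
We define
\begin{align*}
H(\sigma)&=\mathbb E_\sigma\bigl[\nabla^2Q^\pi(v,v)+\langle\nabla R_\pi G_\sigma,v\rangle+\langle\nabla Q^\pi,\nabla U_\sigma\rangle\bigr],\\
H^\partial(\sigma)&=\mathbb E_\sigma\bigl[\langle\nabla Q^\pi,\Proj_{N(a)}(-\nabla U_\sigma)\rangle\bigr].
\end{align*}
Both are homogeneous of degree two in $v$. When $v$ is a function of $(s,a)$, $H$ is the expression in \cite[Theorem 4.2]{dus}.

\begin{lemma}[Continuity]\label{lem:cont}
Let $(s,a^k,v^k)$ and $(s,a,v)$ be random variables whose laws $\sigma^k$ and $\sigma$ are velocity plans. Suppose $(a^k,v^k)\to(a,v)$ in $L^2$. Then $\|\sigma^k\|\to\|\sigma\|$, $H(\sigma^k)\to H(\sigma)$, and $\nabla U_{\sigma^k}\to\nabla U_\sigma$ uniformly. If $N(a^k)=N(a)$ almost surely, then also $H^\partial(\sigma^k)\to H^\partial(\sigma)$.
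\end{lemma}

\begin{proof}
By \eqref{eq:lip}, $\rho_{\pi^k}\to\rho_\pi$ uniformly and $Z_{\pi^k}\to Z_\pi$. By (H3), $C_{\pi^k}\to C_\pi$ in $L^1$, hence $V^{\pi^k}\to V^\pi$ in $L^1$. By \eqref{eq:T}, $\nabla Q^{\pi^k}(s,a^k)\to\nabla Q^\pi(s,a)$ in $L^2$, and the action Hessians converge boundedly in probability. Thus $G_{\sigma^k}\to G_\sigma$ and $\En_{\sigma^k}\to\En_\sigma$ in $L^1$. All claims now follow from \eqref{eq:T} and the fact that projections are $1$-Lipschitz.
\end{proof}

\begin{theorem}[Hessian Along Every Geodesic]\label{th:hess}
Let $(\pi_t)$ be a geodesic induced by an optimal plan $\eta$, and let $\sigma^t$ be the law of $(s,\omega_t,\dot\omega_t)$. Then $t\mapsto J(\pi_t)$ is $C^1$, its derivative $\mu_t(G_{\sigma^t})$ is Lipschitz, and for a.e.\ $t$,
\begin{equation}\label{eq:hess}
\frac{\mathrm d^2}{\mathrm dt^2}J(\pi_t)=H(\sigma^t)+\int\rho_t(s)\langle\nabla Q^{\pi_t}(s,\omega_t),n_t\rangle\dd\eta .
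\end{equation}
If $\Ac$ is polyhedral, the last term equals $H^\partial(\sigma^t)$. If $\Ac=\R^d$, then $t\mapsto J(\pi_t)$ is $C^2$, with second derivative $H(\sigma^t)$ at every $t\in[0,1]$.
\end{theorem}

\begin{proof}
\textbf{Step 1: First derivative.}
Write $C_t,V_t,Q_t,G_t$ for the objects at time $t$. By Theorem \ref{th:geo}(i) and (H3), $C_t=\int c(s,\omega_t)\dd\eta_s$ is $C^1$ in $L^1$. By Lemma \ref{lem:poisson}, $V_t$ and $J(\pi_t)$ are $C^1$ too. Differentiating the Poisson equation gives
\[
(I-P_t)\dot V_t=\dot C_t+\dot P_tV_t-\dot J=G_t-\dot J .
\]
Hence $\dot V_t-Z_tG_t$ is constant, $\partial_t\nabla Q_t=\nabla R_{\pi_t}G_t$, and
\[
\dot J=\mu_t(G_t)=\int\langle\nabla Q_t(s,\omega_t),\rho_t(s)\dot\omega_t\rangle\dd\eta .
\]

\textbf{Step 2: Second derivative.}
The last integrand is absolutely continuous in $t$. By \eqref{eq:newton}, its derivative is
\[
\rho_t\bigl[\nabla^2Q_t(\dot\omega_t,\dot\omega_t)+\langle\nabla R_{\pi_t}G_t,\dot\omega_t\rangle+\langle\nabla Q_t,\nabla U_t+n_t\rangle\bigr].
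\]
This is bounded by a multiple of $1+|\nabla c(s,\bar a)|^2+|\omega_0|^2+\sup_r|\dot\omega_r|^2\in L^1(\eta)$. Fubini's theorem gives the Lipschitz property and \eqref{eq:hess}. The polyhedral case follows from Theorem \ref{th:geo}(ii). On $\R^d$ we have $n=0$, and $H(\sigma^t)$ is continuous by Lemma \ref{lem:cont}.
\end{proof}

\subsection{An Exact Criterion for Convexity}

We say that $J$ is \emph{$\lambda$-convex} if $t\mapsto J(\pi_t)-\frac\lambda2\dist(\pi_0,\pi_1)^2t^2$ is convex along every geodesic. To deduce a bound on the Hessian from convexity, we must show that minimizing geodesics explore all tangential directions.

Call a tangential plan \emph{simple} if $\sigma_s=\sum_{i=1}^kq_i(s)\delta_{(a_i,v_i)}$, where the pairs $(a_i,v_i)$ do not depend on $s$ and the $a_i$ are distinct.

\begin{proposition}[Short Geodesics]\label{prop:short}
Let $\Ac$ be polyhedral and let $\sigma$ be a simple plan at $\pi$. For small $h>0$, let $(\pi_t^h)$ be any geodesic from $\pi$ to $\sum_iq_i\delta_{a_i+hv_i}$. As $h\to0$, we have $h^{-2}\dist(\pi_0^h,\pi_1^h)^2\to\|\sigma\|^2$ and
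\[
\frac4{h^2}\bigl(J(\pi_0^h)+J(\pi_1^h)-2J(\pi_{1/2}^h)\bigr)\longrightarrow H(\sigma)+H^\partial(\sigma).
\]
\end{proposition}

\begin{proof}
Since $v_i\perp N(a_i)$ and $\Ac$ is polyhedral, $a_i+hv_i\in\Ac$ for small $h$. We work along a sequence $h\to0$, choose optimal plans, and omit the index $h$. Constants may depend on $\sigma$. We have $w,D\le Ch$, so $\bar E\le Ch^2$ by \eqref{eq:Ebar}. Then \eqref{eq:sup}, \eqref{eq:U}, \eqref{eq:newton} and \eqref{eq:time} give
\begin{equation}\label{eq:small}
\int\sup_t|\dot\omega_t|^2\dd\eta_s\le\frac{Ch^2}{\alpha(s)^3},\qquad|\nabla U_t|+|n_t|\le Ch^2,\qquad|\dot\rho_t|\le Ch .
\end{equation}

\textbf{Step 1: The interior terms.}
Fix $s$ outside a null set. By \eqref{eq:ell}, $\ell_s(a_i,a_i+hv_i)\to0$, while $\liminf\ell_s(a_i,a_j+hv_j)>0$ for $j\ne i$. For small $h$, depending on $s$, the optimal coupling therefore sends each $a_i$ to $a_i+hv_i$. Along the corresponding paths, $\dot\omega$ has mean $hv_i$. By \eqref{eq:newton} and \eqref{eq:small}, it varies by $O(h^2)$, with a constant depending on $s$.

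Write $v(a_i)=v_i$. Dominated convergence in $s$, justified by \eqref{eq:small}, gives
\[
\int\sup_t\bigl(|\omega_t-\omega_0|^2+|h^{-1}\dot\omega_t-v(\omega_0)|^2\bigr)\dd\eta\to0 .
\]
Glue the plans along $(s,\omega_0)$ and apply Lemma \ref{lem:cont} along an arbitrary sequence of times. We find that, uniformly in $t$,
\begin{equation}\label{eq:lim}
h^{-2}D^2\to\|\sigma\|^2,\qquad h^{-2}H(\sigma^t)\to H(\sigma),\qquad\sup|h^{-2}\nabla U_t-\nabla U_\sigma|\to0 .
\end{equation}

\textbf{Step 2: The boundary reaction.}
Fix $s$ and $i$. The estimates in this step are uniform over the paths starting at $a_i$. Let $N=N(a_i)$, let $K$ be its polar cone, and let $\mathsf P$ be the orthogonal projection onto the span of $N$. Set
\[
y=h^{-2}\mathsf P(\omega-a_i),\qquad\nu=h^{-2}n,\qquad F=\mathsf P\nabla U_\sigma(s,a_i).
\]
For small $h$, the path stays in a neighborhood of $a_i$ where $\Ac$ coincides with $a_i+K$. Therefore
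\[
y_t\in K,\qquad\nu_t\in N,\qquad\langle\nu_t,y_t\rangle=0,\qquad y_0=y_1=0 .
\]
By \eqref{eq:newton} and \eqref{eq:small}, the derivative of $\rho\dot y$ is bounded, and hence so is $\dot y$. Using $\dot\rho=O(h)$ and \eqref{eq:lim}, we get $\ddot y=F+\nu+e$ with $\|e\|_\infty\to0$.

Put $\bar\nu=\Proj_N(-F)=\Proj_N(-\nabla U_\sigma(s,a_i))$ and $\bar y_t=-\frac12t(1-t)(F+\bar\nu)$. Then $\bar y_t\in K$, $\langle\bar\nu,\bar y_t\rangle=0$ and $\ddot{\bar y}=F+\bar\nu$. In particular, $\langle\nu-\bar\nu,y-\bar y\rangle\ge0$. Integration by parts gives
\[
\int_0^1|\dot y-\dot{\bar y}|^2\dd t\le\|e\|_\infty\|y-\bar y\|_\infty,
\]
so $y\to\bar y$ uniformly. Recall that
\begin{equation}\label{eq:green}
\int_0^1\min(t,1-t)\,\ddot z_t\dd t=z_0+z_1-2z_{1/2}.
\end{equation}
With $z=y-\bar y$, this yields $\int_0^1\min(t,1-t)\,\nu_t\dd t\to\bar\nu/4$.

\textbf{Step 3: Conclusion.}
Apply \eqref{eq:green} to $z_t=h^{-2}J(\pi_t)$ and use \eqref{eq:hess}. By \eqref{eq:lim}, the first term contributes $H(\sigma)/4+o(1)$. In the second term, $h^{-2}n$ is bounded, and $\rho_t\nabla Q^{\pi_t}(s,\omega_t)-\rho_\pi\nabla Q^\pi(s,\omega_0)\to0$ in $L^1(\eta)$, uniformly in $t$. By Step 2 and dominated convergence in $s$, this term contributes $H^\partial(\sigma)/4+o(1)$.
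\end{proof}

\begin{theorem}[Criterion for Geodesic Convexity]\label{th:crit}
Let $\Ac$ be polyhedral and $\lambda\in\R$. The following are equivalent.
\begin{enumerate}
\item[(a)] $J$ is $\lambda$-convex.
\item[(b)] Any $\pi_0,\pi_1\in\Pi$ are joined by at least one geodesic such that
\[
J(\pi_{1/2})\le\tfrac12J(\pi_0)+\tfrac12J(\pi_1)-\tfrac\lambda8\dist(\pi_0,\pi_1)^2 .
\]
\item[(c)] $H(\sigma)+H^\partial(\sigma)\ge\lambda\|\sigma\|^2$ for every tangential velocity plan $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since geodesics exist, (a) implies (b). For $0<t<1$, the plan $\sigma^t$ is tangential, because $r\mapsto\langle b,\omega_r\rangle$ is maximal at $t$ for each $b\in N(\omega_t)$. Thus (c) implies (a) by Theorem \ref{th:hess}.

Assume (b). Proposition \ref{prop:short} gives (c) for simple plans. The set $\Ac$ is the finite disjoint union of the relative interiors of its faces. On each of them, $N(a)$ is constant and $N(a)^\perp$ is the direction space of the face. Given a tangential plan, approximate $(a,v)$ in $L^2$ by finitely valued tangential pairs, keeping $a$ in the same relatively open face. Then perturb the positions within their faces to make them distinct. This is not needed at a vertex, where $v=0$. The resulting plans are simple, and Lemma \ref{lem:cont} gives (c).
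\end{proof}

\subsection{Rigidity for Unconstrained Actions}

Let $\St_\infty=\{s:\sup_ac(s,a)=+\infty\}$. Fix any $\bar\pi\in\Pi$ and let $\tilde c=Q^{\bar\pi}-V^{\bar\pi}-J(\bar\pi)$ be its advantage function. Replacing $c$ by $\tilde c$ is a potential-based reshaping \cite{ng}, and changes $J$ only by a constant.

\begin{theorem}[Classification of Convex Problems]\label{th:rigid}
Let $\Ac=\R^d$.
\begin{enumerate}
\item[(a)] Suppose $m(\St_\infty)=1$, and let $\lambda\in\R$. Then $J$ is $\lambda$-convex if and only if, for a.e.\ $s$, the law $\mathcal T(s,a,\cdot)$ does not depend on $a$ and $\nabla^2c(s,\cdot)\succeq\lambda I$.
\item[(b)] For a general cost, $J$ is $0$-convex if and only if the following three conditions hold:
\begin{enumerate}
\item[(1)] the restriction of $\mu_\pi$ to $\St_\infty$ does not depend on $\pi\in\Pi$;
\item[(2)] $\tilde c(s,\cdot)$ is convex for a.e.\ $s$;
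\item[(3)] for each $u\in L^1$, $\langle\nabla\tilde c,\nabla Tu\rangle(s,\cdot)\equiv0$ for a.e.\ $s$.
\end{enumerate}
In that case, both non-local terms of the Hessian vanish, and $H(\sigma)=\mathbb E_\sigma[\nabla^2\tilde c(v,v)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $F(s,a)$ of class $C^2$ in $a$, write $\iota[F](s)=\inf\{\nabla^2F(s,a)(e,e):a\in\R^d,\ |e|=1\}$. A convex function on $\R^d$ that is bounded above is constant. Hence:
\begin{equation}\label{eq:liou}
\text{if $F(s,\cdot)$ is bounded above, then $\iota[F](s)\le0$, with equality only if $F(s,\cdot)$ is constant.}
\end{equation}
In Steps 1 and 2 we assume that $J$ is $\lambda$-convex for some $\lambda\in\R$.

\textbf{Step 1: Splitting a small atom.}
Let $\pi\in\Pi$. Take bounded Borel maps $g:\St\to[0,\infty)$ and $b,e:\St\to\R^d$ with $|e|=1$. Consider
\[
\sigma_s=(1-\eps)\,\pi(s)\otimes\delta_0+\frac\eps2\,\delta_{b(s)}\otimes\bigl(\delta_{\sqrt{g(s)}e(s)}+\delta_{-\sqrt{g(s)}e(s)}\bigr).
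\]
Here $G_\sigma=0$ and $\En_\sigma=\eps g$. Apply Theorem \ref{th:crit}(c), divide by $\eps$, and let $\eps\to0$ using \eqref{eq:lip}. Then let $(b(s),e(s))$ minimize $\nabla^2Q^\pi(s,b)(e,e)$ over the first $k$ points of a countable dense set, and let $k\to\infty$. We obtain
\begin{equation}\label{eq:test}
\mu_\pi\bigl(g\,\iota[Q^\pi]\bigr)+\Lambda_\pi(g)\ge\lambda\mu_\pi(g),\qquad
\Lambda_\pi(g):=\frac12\iint\langle\nabla Q^\pi,\nabla R_\pi g\rangle\dd\pi(s)\dd\mu_\pi .
\end{equation}
Since $Z_\pi\one=0$, we have $\Lambda_\pi(\one)=0$. Hence $\mu_\pi(\iota[Q^\pi])\ge\lambda$ for every $\pi\in\Pi$.

\textbf{Step 2: Rare expensive actions.}
Let $f\ge0$ be bounded and vanish outside $\St_\infty$. We add $f$ to $C_\pi$ while barely changing the dynamics. Choose Borel maps $a_k$ with $c(s,a_k(s))\ge k$ on $\St_\infty$. Choose sets $\St_k\subset\St_\infty$ on which $a_k$ is bounded, with $m(\St_\infty\setminus\St_k)\to0$. For large $k$, put
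\[
\pi^k=(1-\eps_k)\pi+\eps_k\delta_{a_k},
\]
where $\eps_k(s)=f(s)/c(s,a_k(s))$ on $\St_k$ and $\eps_k=0$ elsewhere. Then $\pi^k\in\Pi$, $\eps_k\to0$ uniformly, and $C_{\pi^k}\to C_\pi+f$ in $L^1$. By \eqref{eq:lip} and \eqref{eq:T}, $\rho_{\pi^k}\to\rho_\pi$ and $\nabla^2Q^{\pi^k}\to\nabla^2(Q^\pi+R_\pi f)$ uniformly. Step 1 gives
\[
\mu_\pi\bigl(\iota[Q^\pi+R_\pi f]\bigr)\ge\lambda .
\]
Replace $f$ by $rf$, divide by $r$, and let $r\to\infty$. This gives $\mu_\pi(\iota[R_\pi f])\ge0$. Since $R_\pi f$ is bounded, \eqref{eq:liou} shows that it is independent of $a$ for a.e.\ $s$. By linearity and density,
\begin{equation}\label{eq:flat}
\nabla R_\pi f(s,\cdot)\equiv0\text{ for a.e.\ }s,\quad\text{whenever $\pi\in\Pi$ and $f\in L^1$ vanishes outside }\St_\infty .
\end{equation}

\textbf{Step 3: Proof of (a).}
Let $J$ be $\lambda$-convex. Taking $f=(I-P^\pi)u$ in \eqref{eq:flat} gives $\nabla Tu=0$. Letting $u$ range over a countable dense subset of $L^1$, we see that $\mathcal T(s,a,\cdot)$ is independent of $a$ for a.e.\ $s$. Then $\Lambda_\pi=0$ and $\iota[Q^\pi]=\iota[c]$, so \eqref{eq:test} gives $\iota[c]\ge\lambda$. Conversely, for decoupled dynamics $H(\sigma)=\mathbb E_\sigma[\nabla^2c(v,v)]$, as observed in \cite{dus}, and Theorem \ref{th:crit} applies.

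\textbf{Step 4: Sufficiency in (b).}
Condition (1) is equivalent to \eqref{eq:flat}. Indeed, \eqref{eq:flat} implies (1) by \eqref{eq:sens}. Conversely, assume (1) and fix $a\in\mathbb Q^d$. Let $\pi'=\delta_a$ on the set where $R_\pi f(s,a)>\int R_\pi f\dd\pi(s)$, and $\pi'=\pi$ elsewhere. By \eqref{eq:sens}, this set is null. The same holds for the reverse inequality, which gives \eqref{eq:flat}.

Now assume (1) and (2). Outside $\St_\infty$, the function $\tilde c(s,\cdot)$ is constant by \eqref{eq:liou}. Its $\bar\pi(s)$-mean is zero, so it vanishes. With $\tilde C_\pi=\int\tilde c\dd\pi(s)$, we have
\[
C_\pi=\tilde C_\pi+(I-P^\pi)V^{\bar\pi}+J(\bar\pi).
\]
Applying $R_\pi$ and \eqref{eq:flat} gives
\begin{equation}\label{eq:Qfixed}
\nabla Q^\pi=\nabla\tilde c+\nabla R_\pi\tilde C_\pi=\nabla\tilde c\qquad\text{for all }\pi\in\Pi .
\end{equation}
Thus $G_\sigma$ vanishes outside $\St_\infty$, and the second term of $H$ is zero by \eqref{eq:flat}. Under (3), the third term is zero too. So $H(\sigma)=\mathbb E_\sigma[\nabla^2\tilde c(v,v)]\ge0$.

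\textbf{Step 5: Necessity in (b).}
Let $J$ be $0$-convex. Step 2 gives \eqref{eq:flat}, hence (1). It also gives $\Lambda_\pi(g)=0$ when $g$ vanishes outside $\St_\infty$. By \eqref{eq:test}, $\iota[Q^\pi]\ge0$ a.e.\ on $\St_\infty$. Next, $\Lambda_\pi(\one-\one_{\St_\infty})=0$, so \eqref{eq:test} and \eqref{eq:liou} give $\iota[Q^\pi]=0$ a.e.\ outside $\St_\infty$. Taking $\pi=\bar\pi$ proves (2).

Applying \eqref{eq:test} to $g(\one-\one_{\St_\infty})$ now shows that $\Lambda_\pi(g)\ge0$ for every bounded $g\ge0$. Since $\Lambda_\pi(\one)=0$, the functional $\Lambda_\pi$ vanishes on bounded functions. Let $u$ be bounded and $F=\langle\nabla\tilde c,\nabla Tu\rangle$. Taking $g=(I-P^\pi)u$, and using \eqref{eq:Qfixed} and (1), we find
\[
\int_{\St_\infty}\int F(s,a)\dd\pi(s)(a)\dd\mu_{\bar\pi}(s)=0\qquad\text{for all }\pi\in\Pi .
\]
Choose $\pi=\delta_a$ on an arbitrary Borel set and $\pi=\delta_0$ elsewhere, with $a\in\mathbb Q^d$. It follows that $F(s,\cdot)$ is constant for a.e.\ $s$. The equation $\dot a=\nabla\tilde c(s,a)$ has global solutions, along which the bounded function $Tu(s,\cdot)$ has this constant as its derivative. Hence $F=0$, and (3) follows by density.
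\end{proof}

\subsection{Convexity and Contraction with Controlled Dynamics}

The preceding proof uses actions that are arbitrarily far away. On a compact action space, strong convexity is compatible with controlled transitions.

\begin{theorem}[An Explicit Modulus]\label{th:modulus}
Suppose that $\alpha$ is constant, $|c|\le c_0$, $|\nabla c|\le c_1$ and $\nabla^2c\succeq\lambda_cI$. Then $J$ is $\lambda$-convex with
\[
\lambda=\lambda_c-\tau L_2c_0-\frac{3\tau L_1}{2\alpha}\,(c_1+\tau L_1c_0).
\]
If $p\ge\alpha$, then $\tau\le3\beta/\alpha$. In that case $\lambda>0$ whenever $\lambda_c>0$ and $L_1,L_2$ are small enough in terms of $\alpha,\beta,c_0,c_1,\lambda_c$.
\end{theorem}

\begin{proof}
We have $\|V^\pi\|_1\le\tau c_0$. Hence $|\nabla Q^\pi|\le c_2:=c_1+\tau L_1c_0$ and $\nabla^2Q^\pi\succeq(\lambda_c-\tau L_2c_0)I$. Along a geodesic, $\|G_t\|_1\le c_2D/\alpha$ and $\|\En_t\|_1\le D^2/\alpha$. By \eqref{eq:T} and \eqref{eq:newton},
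\[
|\nabla R_{\pi_t}G_t|\le\frac{\tau L_1c_2D}\alpha,\qquad|\nabla U_t+n_t|\le|\nabla U_t|\le\frac{\tau L_1D^2}{2\alpha}.
\]
Inserting these bounds in \eqref{eq:hess} gives $\ddot J\ge\lambda D^2$.

If $p\ge\alpha$, then $P^\pi$ contracts oscillations by the factor $1-\alpha$. So $\|(P^\pi)^kf-\mu_\pi(f)\|_\infty\le\beta(1-\alpha)^{k-1}\|f\|_1$ for $k\ge1$. Summing the Neumann series gives $\tau\le1+\beta+\beta/\alpha\le3\beta/\alpha$.
\end{proof}

Let $\Ac$ be compact and $\pi^0\in\Pi$. Let $\mathcal X$ be the closed convex set of $\Ac$-valued maps in $L^2(m\otimes\pi^0;\R^d)$. For $X\in\mathcal X$, let $\pi^X(s)$ be the image of $\pi^0(s)$ under $X(s,\cdot)$. By Lemma \ref{lem:poisson}, the map $X\mapsto\nabla Q^{\pi^X}(s,X)$ is Lipschitz on $\mathcal X$. A Lipschitz perturbation of a maximal monotone operator has a unique locally Lipschitz trajectory from each point of its domain \cite[Theorem 3.17]{brezis}. So there is a unique solution of
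\[
-\dot X_r\in\nabla Q^{\pi^{X_r}}(s,X_r)+N(X_r),\qquad X_0(s,a)=a .
\]
We call $\pi^r:=\pi^{X_r}$ the gradient flow. We now show that it satisfies the evolution variational inequality of the metric theory \cite{ags,ds}.

\begin{theorem}[Contraction of the Gradient Flow]\label{th:flow}
Let $\Ac$ be compact and $J$ be $\lambda$-convex. For each $\hat\pi\in\Pi$ and a.e.\ $r>0$,
\begin{equation}\label{eq:evi}
\frac12\frac{\mathrm d}{\mathrm dr}\dist(\pi^r,\hat\pi)^2+\frac\lambda2\dist(\pi^r,\hat\pi)^2\le J(\hat\pi)-J(\pi^r).
\end{equation}
Any two gradient flows satisfy $\dist(\pi^r,\tilde\pi^r)\le e^{-\lambda r}\dist(\pi^0,\tilde\pi^0)$.
\end{theorem}

\begin{proof}
The flow is locally Lipschitz for $\dist$. Fix $r$ at which the differential inclusion holds and the derivative in \eqref{eq:evi} exists. Take an optimal plan from $\pi^r$ to $\hat\pi$, and glue it to $m\otimes\pi^0$ so that $\omega_0=X_r$. Write $\mathbf E$ for the resulting expectation. For $0<\delta<1$, the paths
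\[
\Proj_\Ac\bigl(\omega_t+(1-t/\delta)_+(X_{r+\eps}-X_r)\bigr)
\]
join $\pi^{r+\eps}$ to $\hat\pi$. The densities change by $O(\eps)$ for $t\le\delta$ and are unchanged afterwards. Since the projection does not increase speeds,
\[
\dist(\pi^{r+\eps},\hat\pi)^2\le D^2-\frac{2\eps}\delta\int_0^\delta\mathbf E\bigl[\rho_t\langle\dot\omega_t,\dot X_r\rangle\bigr]\dd t+O(\eps\delta)+o(\eps).
\]
Let $\eps\to0$ and then $\delta\to0$. Since $\langle\dot\omega_0,n\rangle\le0$ for $n\in N(\omega_0)$, we obtain
\[
\frac12\frac{\mathrm d}{\mathrm dr}\dist(\pi^r,\hat\pi)^2\le-\mathbf E\bigl[\rho_0\langle\dot\omega_0,\dot X_r\rangle\bigr]\le\mathbf E\bigl[\rho_0\langle\dot\omega_0,\nabla Q^{\pi^r}(s,\omega_0)\rangle\bigr].
\]
By Theorem \ref{th:hess}, the right side is the initial slope of $J$ along the geodesic. By $\lambda$-convexity, it is at most $J(\hat\pi)-J(\pi^r)-\frac\lambda2D^2$. This proves \eqref{eq:evi}.

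The function $\Phi(r,r')=\dist(\pi^r,\tilde\pi^{r'})^2$ is locally Lipschitz. Adding \eqref{eq:evi} for the two flows gives $(\partial_r+\partial_{r'})\Phi\le-2\lambda\Phi$ a.e. Integrate along almost every line parallel to the diagonal, and conclude by continuity.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A positive formal Hessian without convexity}\label{sec:ex1}

Let $\St=\{-1,1\}$ with $m$ uniform, let $\Ac=[-1,1]$, and for small $\eps>0$ take
\[
p(s,a,s')=1+\eps ss'a,\qquad c(s,a)=\frac a\eps+\frac{a^2}{32}.
\]
Uniformly in $\pi$, we have $\rho_\pi=1+O(\eps)$ and $Z_\pi f=f-m(f)+O(\eps\|f\|_1)$. Therefore
\[
\nabla R_\pi f(s,a)=\eps s\int s'f(s')\dd m+O(\eps^2\|f\|_1),\qquad\nabla Q^\pi=\frac1\eps+O(1),\qquad\nabla^2Q^\pi=\frac1{16}.
\]
Since $\int s\dd m=0$, the third term of $H$ is $O(\eps)\|\sigma\|^2$. For small $\eps$, every velocity plan thus satisfies
\[
H(\sigma)=\frac{\|\sigma\|^2}{16}+\Bigl(\int sv\dd\sigma\Bigr)^2+O(\eps)\|\sigma\|^2\ge\frac{\|\sigma\|^2}{20}.
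\]
Now take the tangential plan
\[
\sigma_{-1}=\delta_{(0,0)},\qquad\sigma_1=\tfrac12\delta_{(-1,0)}+\tfrac14\delta_{(0,1)}+\tfrac14\delta_{(0,-1)} .
\]
Here $\|\sigma\|^2=\frac14+O(\eps)$ and $\nabla U_\sigma(1,\cdot)=\frac\eps8+O(\eps^2)$. The action $-1$ carries stationary mass $\frac14+O(\eps)$, and $N(-1)=(-\infty,0]$. Hence
\[
H(\sigma)+H^\partial(\sigma)=\frac1{64}-\frac1{32}+O(\eps)<0 .
\]
By Theorem \ref{th:crit}, $J$ is not geodesically convex.

To make motion in state $1$ cheaper, the geodesic temporarily lowers the actions in state $1$ and raises those in state $-1$. Without constraints, the two effects on $J$ cancel to leading order. The mass at $a=-1$ cannot be lowered, so the cancellation fails.

\subsection{Gaussian noise on an unbounded state space}

Theorem \ref{th:modulus} fails for non-constant $\alpha$, however weak the control. Take $\St=\R$, $\Ac=[-1,1]$, $c=a^2$ and $s'=\eps a+\xi$, with $\eps>0$ and $\xi$ standard Gaussian. For $\pi\equiv\delta_{1/2}$, we have $\mu_\pi=\mathcal N(\eps/2,1)$, $Q^\pi=a^2$ and
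\[
\nabla R_\pi f(s,\tfrac12)=\eps\int(s'-\eps/2)f(s')\dd\mu_\pi(s').
\]
Let $v=\pm1$ with equal probabilities when $s<-r$, and $v=0$ otherwise. Then $G_\sigma=0$, $H^\partial(\sigma)=0$, and
\[
H(\sigma)=\int_{-\infty}^{-r}\Bigl(2+\frac\eps2\Bigl(s-\frac\eps2\Bigr)\Bigr)\dd\mu_\pi\le\Bigl(2-\frac{\eps r}2\Bigr)\|\sigma\|^2 .
\]
Since $r$ is arbitrary, Theorem \ref{th:crit} shows that $J$ is not $\lambda$-convex for any $\lambda\in\R$. For $\eps=0$, it is $2$-convex.

\end{document}
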